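# What Conditional Expectations Shapley Measures on Sparse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct way to explain a prediction is to apply the Shapley value to conditional expectations computed on the training data. Sundararajan and Najmi observed that this gives all features equal credit when every feature value of the explained input is unique. We ask what the method measures when each value is common and only combinations of values are rare.

It measures surprisal. Take $m$ rows and $n$ weakly dependent features, where a row matches the explained input on feature $i$ with probability $p_i$, and all conditional match probabilities are bounded away from $0$ and $1$. If $1\ll\log m\ll\sqrt n$, the attributions are asymptotically proportional to $\log(1/p_i)$. This holds for all bounded models simultaneously, and the threshold $\sqrt n$ is sharp.

We derive this from a stopping law that covers strongly dependent features and exponentially large tables. We also show that a proposed Integrated Gradients approximation of the method has a different limit.

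## 1 Motivation and Related Work

We study the **attribution problem**, in which a model's prediction on one input, the **explicand**, is divided among the features. Conditional Expectations Shapley (CES) reveals the features in random order and credits each with the change it causes in the expected prediction [7]. When the expectations are averages over matching rows of a table, the method is called CES($\hat D$) [12].

Each revealed feature discards rows, so eventually the explicand matches only itself. From then on the average no longer moves. Our question is what this does to the attributions. The closest work is as follows.

1. Sundararajan and Najmi [12] treat the extreme case in which any single feature isolates the explicand. All attributions are then equal, whatever the model. They suggest smoothing, that is, accepting close values as matches, and leave open how much to smooth.
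2. Mase, Owen and Seiler [8] develop the method with general notions of similarity, under the name cohort Shapley. They note that some of its averages involve very few rows. The survey [4] discusses this estimator and its alternatives.
3. Seiler, Mase and Owen [11] apply the Shapley value to the logarithm of the number of matching rows, a set function that involves no model. They obtain the surprisal of each feature value when the features are exactly independent within the table. For nonconstant features, that takes at least $2^n$ rows.
4. Hama, Mase and Owen [6] study the regime $n\gg\log m$. They propose IGCS, an approximation to cohort Shapley based on Integrated Gradients (IG) [13]. They show that its set function is nearly multilinear on most of the unit cube.
5. Neyman [9] proves that in a weighted voting game with small weights, the probability of being pivotal is nearly proportional to weight. This is the precedent for our limit: surprisal plays the role of weight, and the pivot is the feature that isolates the explicand. We must also handle non-additive weights, an arbitrary model and sampling noise, and our proofs do not use his theorem.

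To our knowledge, the limit of CES($\hat D$) in high dimensions has not been identified before. Theorem 3.3 describes it under strong dependence, Theorem 4.2 shows when the model drops out, and Theorem 4.4 shows how the model returns as the table grows. Theorem 4.7 gives the limit of IGCS, and Theorem 4.9 gives a weaker conclusion with no sampling assumption.

## 2 Preliminaries

The features are $N=\{1,\dots,n\}$, and a model is a function $f$ with values in $[0,1]$. The table consists of a fixed explicand $x=x^0$ and rows $x^1,\dots,x^m$ drawn independently from a distribution $D$. Logarithms are natural, and $L=\log m$. We compare attribution vectors in the $\ell_1$ norm, which controls the total credit given to every group of features.

### 2.1 Shapley value

For a set function $u$, write $\Delta_iu(S)=u(S\cup i)-u(S)$, which is zero if $i\in S$. Let $\pi$ be a uniformly random order of $N$, and let $S_k$ be its first $k$ features. The Shapley value $\phi_i(u)$ is the expectation of $\Delta_iu(S)$, where $S$ is the set of predecessors of $i$.

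### 2.2 CES on a table

Let $M_i$ be the event that a row **matches** $x$ on feature $i$. A match can mean equality or, with smoothing, lying in a fixed window around $x_i$. Put $M_S=\bigcap_{i\in S}M_i$. The **cohort** $T_S\subseteq\{0,\dots,m\}$ indexes the rows that match on all of $S$, and always contains $0$. Define
$$
\hat v(S)=\frac1{|T_S|}\sum_{t\in T_S}f(x^t),\qquad v(S)=E_D[f\mid M_S].
$$
The CES($\hat D$) attributions are $\widehat{ces}=\phi(\hat v)$, and the population attributions are $ces=\phi(v)$. We write $\bar f=\hat v(\emptyset)$. A supremum over $f$ ranges over all models, including those fitted to the table.

### 2.3 Surprisal

The **surprisal** of $S$ is $h(S)=-\log P(M_S)$. With $p_i(S)=P(M_i\mid M_S)$, we have $\Delta_ih(S)=-\log p_i(S)$. For $S\ne N$, the **surprisal shares** are
$$
\rho_i(S)=\frac{\Delta_ih(S)}{\sum_j\Delta_jh(S)}.
$$
Put $p_i=p_i(\emptyset)$, $w_i=\log(1/p_i)$ and $W=\sum_iw_i$, so that $\rho(\emptyset)=w/W$.

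The count $|T_S|-1$ is binomial with parameters $m$ and $e^{-h(S)}$. A union bound and the inequality $E[1/(1+\mathrm{Bin}(m,p))]\le 1/((m+1)p)$ give
$$
P(|T_S|>1)\le e^{L-h(S)},\qquad E\frac1{|T_S|}\le e^{h(S)-L}.\tag{1}
$$

### 2.4 Regularity

Except in Section 4.4, we assume that for some $\beta>0$,
$$
\beta\le p_i(S)\le1-\beta\qquad\text{for all }S\text{ and all }i\notin S.
$$
Equivalently, $a\le\Delta_ih(S)\le b$, where $a=-\log(1-\beta)$ and $b=-\log\beta$. The letter $C$ denotes constants that depend only on $\beta$.

Regularity permits very strong dependence. For instance, every distribution on binary features satisfies it after each bit is flipped independently with probability $\beta\le1/2$. It rules out the case considered in [12], so single features are not sparse here.

## 3 An Analysis of CES($\hat D$) under Dependence

### 3.1 A Procedure with a Budget

By (1), the cohort runs out when the revealed surprisal is about $L$. We turn this into a procedure. Put
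$$
\ell=\min\{L,\ |h(N)-L|\},\qquad R=\tfrac12\ell^{1/4},
$$
and assume $\ell\ge1$. Given a set function $g$ with values in $[0,1]$, do the following.

1. Draw a **budget** $\Lambda$ uniformly from $[L-2R,\,L-R]$, and independently draw an order $\pi$.
2. Let $S^*$ be the longest prefix of $\pi$ with $h(S^*)\le\Lambda$. Give each feature in $S^*$ its marginal contribution to $g$.
3. If $S^*\ne N$, divide the **residual** $f(x)-g(S^*)$ among all remaining features according to the shares $\rho(S^*)$.

Let $B(g)$ be the resulting attribution vector, averaged over $\Lambda$ and $\pi$. In step 3 the model determines how much is divided, but has no say in who receives it.

We compare $B(g)$ with the Shapley value of the cut-off function
$$
g^\Lambda(S)=\begin{cases}g(S)&\text{if }h(S)\le\Lambda,\\ f(x)&\text{otherwise.}\end{cases}
$$

**Lemma 3.1 (The Pivot is Chosen by Surprisal).** *We have $\|E_\Lambda\phi(g^\Lambda)-B(g)\|_1\le4b/R$.* (Proof in Appendix.)

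The difficulty is that $\hat v$ is not uniformly close to a cut-off function. In a typical order, the two can differ by a constant at exactly the steps where the residual is paid out. However, there are few such steps. The next lemma shows that errors of this kind cancel when we average over orders. It is a quantitative form of the diagonal principle of Aumann and Shapley [3], that a long random prefix is a representative sample of the players.

**Lemma 3.2 (Brief Errors Cancel).** *For every set function $u$ and every $K>0$,*
$$
\|\phi(u)\|_1\le\frac4{\sqrt K}\Big(E_\pi\Big[\Big(\sum_{k=0}^n|u(S_k)|\Big)^2\Big]\Big)^{1/2}+2E_\pi\sum_{k:\,\min(k,n-k)<K}|u(S_k)|.
$$
(Proof in Appendix.)

### 3.2 The Stopping Law

**Theorem 3.3 (Stopping Law).** *Suppose $\ell\ge1$. Then:*

*(a) $E\sup_f\|\widehat{ces}-B(\hat v)\|_1\le C\ell^{-1/4}$.*

*(b) For every fixed model $f$, $E\|\widehat{ces}-B(v)\|_1\le C\ell^{-1/4}$.*

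*Proof.* Fix $\Lambda\in[L-2R,L-R]$. Put $U(S)=\sup_f|\hat v(S)-\hat v^\Lambda(S)|$ in case (a), and $U(S)=|\hat v(S)-v^\Lambda(S)|$ in case (b). Define
$$
\varepsilon(S)=\exp\Big(-\tfrac12\,\mathrm{dist}\big(h(S),[L-2R,L]\big)\Big).
$$

First, we show that $E\,U(S)^2\le\varepsilon(S)^2$.

- If $h(S)\in[L-2R,L]$, this holds because $U\le1$.
- If $h(S)>L$, then $U(S)=0$ unless $|T_S|>1$, and (1) applies.
- If $h(S)<L-2R$, then $U(S)=0$ in case (a). In case (b), condition on $T_S$. The cohort's predictions other than $f(x)$ are independent, with mean $v(S)$ and variance at most $1$. Hence $E[U(S)^2\mid T_S]\le1/|T_S|$, and (1) applies again.

Next, we sum along an order. The values $h(S_k)$ increase by at least $a$ per step, so $\sum_k\varepsilon(S_k)\le CR$.

Take $K=\ell/(2b)$. If $k<K$, then $h(S_k)<\ell/2$. If $n-k<K$, then $h(N)-h(S_k)<\ell/2$. In both cases $|h(S_k)-L|\ge\ell/2$. Since $\varepsilon(S)\le e^{R-|h(S)-L|/2}$, the sum of $\varepsilon(S_k)$ over these $k$ is at most $Ce^{R-\ell/4}$.

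Now apply Lemma 3.2 to $\hat v-\hat v^\Lambda$ or to $\hat v-v^\Lambda$, bound its absolute value by $U$, and take the expectation over the table. For each order, Minkowski's inequality gives $E(\sum_kU(S_k))^2\le(\sum_k\varepsilon(S_k))^2$. By Jensen's inequality, $E\sup_f\|\widehat{ces}-\phi(\hat v^\Lambda)\|_1$ in case (a), and $E\|\widehat{ces}-\phi(v^\Lambda)\|_1$ in case (b), are at most
$$
CR/\sqrt\ell+Ce^{R-\ell/4}\le C\ell^{-1/4}.
$$
Averaging over $\Lambda$ and applying Lemma 3.1 finishes the proof. ∎

**Remark 3.4.** The vector $B(v)$ is deterministic, so part (b) includes concentration of the attributions. The error tends to zero whenever $\log m$ is far from both $0$ and $h(N)$. If $L\ge h(N)+1$, the budget is never exhausted and $B(v)=ces$.

## 4 The Surprisal Law and its Properties

### 4.1 The Model Drops Out

Let $\Sigma(S)$ be the covariance matrix of the indicators of $M_i$, $i\notin S$, conditional on $M_S$. Let $\lambda\ge1$ bound the eigenvalues of all these matrices. This is a variant of spectral independence [2]. We can take $\lambda=1$ for independent features, and $\lambda=O(1)$ whenever the absolute row sums are bounded.

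**Lemma 4.1 (Single Features Say Little).** *Let $|S|\le n/2$. Then:*

*(a) $\displaystyle E\sup_f\frac1{n-|S|}\sum_{i\notin S}|\Delta_i\hat v(S)|\le C\Big(\sqrt{\lambda/n}+e^{(h(S)-L)/4}\Big)$.*

*(b) $\|\rho(S)-w/W\|_1\le C|S|\sqrt{\lambda/n}$.*

(Proof in Appendix.)

**Theorem 4.2 (Surprisal Law).** *If $3\le m\le e^{\sqrt n}$, then*
$$
E\,\sup_f\Big\|\widehat{ces}-\big(f(x)-\bar f\big)\frac wW\Big\|_1\le C\Big((\log m)^{-1/4}+\log m\,\sqrt{\lambda/n}\Big).
$$

*Proof.* If $n<4/a^2$, the claim holds by enlarging $C$, because the left side is at most $n+1$ and $L\le\sqrt n$. Otherwise $h(N)\ge an\ge2L$, so $\ell=L$. Also, every set with $h(S)\le L$ has $|S|\le L/a\le n/2$.

By Theorem 3.3(a), it is enough to prove the bound with $B(\hat v)$ in place of $\widehat{ces}$. Put
$$
J=\sum_{k:\,h(S_k)\le L-R}|\hat v(S_{k+1})-\hat v(S_k)|.
$$
The payments in step 2 of the procedure have $\ell_1$ norm at most $J$. The residual differs from $f(x)-\bar f$ by at most $J$. Therefore
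$$
\Big\|B(\hat v)-(f(x)-\bar f)\frac wW\Big\|_1\le2E_\pi J+E_{\pi,\Lambda}\Big\|\rho(S^*)-\frac wW\Big\|_1.
$$
The last term is at most $CL\sqrt{\lambda/n}$ by Lemma 4.1(b).

Given $S_k$, the next feature is uniform outside $S_k$, so Lemma 4.1(a) applies to each term of $J$. There are at most $1+L/a$ terms, and their surprisals are separated by at least $a$. Hence
$$
E\sup_fE_\pi J\le C\big(L\sqrt{\lambda/n}+e^{-R/4}\big).
$$
Finally, $e^{-R/4}\le CL^{-1/4}$. ∎

An implication is that two models with the same value of $f(x)-\bar f$ receive nearly the same explanation, even if they read disjoint sets of features. Shuffling the predictions among the other rows also leaves the explanation nearly unchanged. In this sense the method fails a randomization test like those of [1].

**Remark 4.3 (Smoothing and Ranking).** The theorem holds for every choice of smoothing windows that satisfies its hypotheses. The windows change the numbers $w_i$, but do not bring the model back. Note also that the theorem concerns where the credit goes. A few relevant features can still head the ranking while holding a vanishing share of the credit.

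### 4.2 How the Model Returns

For independent features, the stopping law has a closed form. Let $V(z)=E\,v(S)$, where $S$ contains each $i$ independently with probability $z_i$. This is Owen's multilinear extension [10], and $ces=\int_0^1\nabla V(t\mathbf 1)\,dt$ is IG applied to $V$. It turns out that CES($\hat D$) follows this path only part of the way.

**Theorem 4.4 (Truncated Path).** *Let the features be independent, let $1/\beta\le L\le(1-\beta)W$, and put $\alpha=L/W$. For every fixed model that references at most $s\ge1$ features,*
$$
E\Big\|\widehat{ces}-\int_0^\alpha\nabla V(t\mathbf 1)\,dt-\big(f(x)-V(\alpha\mathbf 1)\big)\frac wW\Big\|_1\le C\Big(L^{-1/4}+\frac{\sqrt{sL}}n\Big).
$$
(Proof in Appendix.)

The error vanishes if $m\to\infty$ and either $s=o(n)$ or $\log m=o(n)$. In both examples below, the features are uniform bits, matching is exact and $x=(1,\dots,1)$. Thus $\alpha=(\log_2m)/n$.

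**Example 4.5 (The Cost of Dummy).** Let the model return the first bit. Population CES gives all the credit to that feature. Here $V(z)=(1+z_1)/2$, so CES($\hat D$) gives it a fraction $\alpha+o(1)$. The rest goes to dummy features, which the model never reads and which are independent of its output. The only relevant feature needs $2^{(1/2+o(1))n}$ rows to receive half the credit.

**Example 4.6 (The Threshold is Sharp).** Let $n=2s$ with $s$ odd, and let the model be the majority of the first $s$ bits. Suppose $\log_2m\sim c\sqrt{2n}$ with $c>0$, so that $\alpha\sqrt s\to c$. By the central limit theorem, $V(\alpha\mathbf 1)\to\Phi(c)$, where $\Phi$ is the standard normal distribution function. The total credit of the dummy features therefore tends to $(1-\Phi(c))/2$. The surprisal law would predict $1/4$. So the law, which holds for $1\ll\log m\ll\sqrt n$, fails at every positive multiple of $\sqrt n$.

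### 4.3 CES($\hat D$) versus IGCS

Let $J_t$ be the set of features on which row $t$ fails to match. IGCS [6] extends $\hat v$ to the unit cube by
$$
\nu(z)=\frac{f(x)+\sum_{t=1}^mf(x^t)\prod_{i\in J_t}(1-z_i)}{1+\sum_{t=1}^m\prod_{i\in J_t}(1-z_i)},
$$
and returns $\psi=\int_0^1\nabla\nu(z\mathbf 1)\,dz$. Put $q_i=1-p_i$ and $Q=\sum_iq_i$.

**Theorem 4.7 (The Limit of IGCS).** *Let the features be independent, with $\beta$ fixed, $m\to\infty$ and $(\log m)^3=o(n)$. Then, in probability,*
$$
\sup_f\Big\|\psi-\big(f(x)-\bar f\big)\frac qQ\Big\|_1\to0.
$$
(Proof in Appendix.)

So IGCS also loses the model, but it divides the credit by $1-p_i$, where CES($\hat D$) uses $\log(1/p_i)$.

**Example 4.8 (Failure of the Approximation).** Let the features be independent bits that equal $1$ with probability $\theta$, and let the explicand have $\theta n$ ones. In the limit, IGCS gives these ones half the credit, whatever $\theta$ is. CES($\hat D$) gives them the fraction
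$$
\frac{\theta\log(1/\theta)}{\theta\log(1/\theta)+(1-\theta)\log(1/(1-\theta))}.
$$
This is about $0.82$ for $\theta=0.01$, and it tends to $1$ as $\theta\to0$.

An implication is that $n\gg\log m$ does not make the two methods agree. This is consistent with the estimates of [6], which concern most of the cube. The attributions are decided in one corner of it, at sets of size $O(\log m)$.

### 4.4 Arbitrary Tables

Under strong dependence, a few features can reveal much about the rest, and the model need not drop out. It is still confined to a small number of directions. The next result needs neither regularity nor random sampling.

**Theorem 4.9 (Few Directions).** *Take any table of $m+1\ge2$ rows, with exact matching, in which each feature takes at most $r$ values and any two rows differ in at least $\delta n$ features, where $\delta>0$. For each $d\ge1$ and each row $x$, used as the explicand, there is a subspace $\mathcal U_x\subseteq\mathbb R^n$ of dimension at most $d$ such that*
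$$
\frac1{m+1}\sum_x\sup_f\ \min_{u\in\mathcal U_x}\|\widehat{ces}(x,f)-u\|_1\le\frac{2+\log m}{2\delta}\sqrt{\frac{r-1}d}.
$$
(Proof in Appendix.)

For fixed $r$, $\delta$ and accuracy, a subspace of dimension $O(\log^2m)$, chosen before seeing the model, contains all the explanations. The dimension does not grow with the number of features.

## 5 Conclusions

CES($\hat D$) follows the population Shapley computation until the revealed features carry $\log m$ nats of surprisal, and divides the remainder by surprisal. For weakly dependent features and $1\ll\log m\ll\sqrt n$, the remainder is asymptotically everything. The threshold $\sqrt n$ is sharp. We do not claim that the rate $(\log m)^{-1/4}$ is optimal, and it is too slow to give numerical guarantees on small tables.

## A Proofs

### A.1 Proof of Lemma 3.1

In a given order, the marginal contributions to $g^\Lambda$ agree with step 2 on $S^*$. If $S^*\neq N$, the next feature receives the whole residual and later features receive nothing. So we need only compare how the residual is allocated.

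Call $S\ne N$ **interior** if $[h(S),h(S)+b]\subseteq[L-2R,L-R]$. The event that $S^*=S$ and the next feature is $i$ requires that the order begins with $S$, continues with $i$, and has $h(S)\le\Lambda<h(S\cup i)$. For an interior set of size $k$, its probability is
$$
\binom nk^{-1}\frac1{n-k}\cdot\frac{\Delta_ih(S)}R.
$$
Given $S^*=S$, the next feature therefore has law $\rho(S)$, and the two allocations agree in expectation.

If $S^*\ne N$, then $\Lambda-b<h(S^*)\le\Lambda$. So $S^*$ is interior unless $\Lambda$ is within $b$ of an endpoint of its range, which has probability at most $2b/R$. Each allocation of the residual has $\ell_1$ norm at most $1$, and the bound follows. ∎

### A.2 Proof of Lemma 3.2

Choose $\sigma\in\{-1,1\}^n$ with $\sigma\cdot\phi(u)=\|\phi(u)\|_1$, and let $\bar\sigma$ be its mean. Let $Y_k$ and $Y'_k$ be the averages of $\sigma_i-\bar\sigma$ over the first $k$ and the last $k$ features of $\pi$.

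For $|S|=k$, the coefficient of $u(S)$ in $\phi_i(u)$ is $\binom nk^{-1}/k$ if $i\in S$, and $-\binom nk^{-1}/(n-k)$ otherwise. Hence
$$
\sigma\cdot\phi(u)=\bar\sigma\,\big(u(N)-u(\emptyset)\big)+E_\pi\sum_{k=1}^{n-1}u(S_k)\,(Y_k-Y'_{n-k}).
$$
Since $|\bar\sigma|\le1$ and $|Y_k-Y'_{n-k}|\le2$, the terms with $\min(k,n-k)<K$, including $k=0$ and $k=n$, give the second part of the bound.

Given $S_{k+1},\dots,S_n$, the set $S_k$ is obtained by deleting a uniform element of $S_{k+1}$. So $Y_n,Y_{n-1},\dots,Y_1$ is a martingale. Also $EY_k^2\le1/k$, as $Y_k$ is a centered sample mean without replacement. Doob's inequality [5] bounds the second moment of a martingale's largest absolute value by four times that of its last term. Thus $E\max_{k\ge K}Y_k^2\le4/K$, and the same holds for $Y'$.

The remaining terms are at most
$$
E_\pi\Big[\Big(\sum_k|u(S_k)|\Big)\Big(\max_{k\ge K}|Y_k|+\max_{k\ge K}|Y'_k|\Big)\Big],
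$$
and Cauchy–Schwarz gives the first part of the bound. ∎

### A.3 Proof of Lemma 4.1

(a) Condition on $T_S$, and put $j=|T_S|-1$ and $n'=n-|S|$. If $j=0$, all the increments vanish. Otherwise let $Z$ be the $j\times n'$ matrix
$$
Z_{ti}=\mathbf 1[x^t\in M_i]-p_i(S),\qquad t\in T_S\setminus0,\quad i\notin S.
$$
Its rows are independent and centered, with covariance $\Sigma(S)$. Each entry of $Z^\top Z/j$ has variance at most $1/j$, so the expected Frobenius norm of $Z^\top Z/j-\Sigma(S)$ is at most $n'/\sqrt j$. The operator norm therefore satisfies
$$
E\frac{\|Z\|}{\sqrt{jn'}}\le\sqrt{\lambda/n'}+j^{-1/4}.\tag{2}
$$

For any model, put $y_t=f(x^t)-\hat v(S)$ and $y=(y_t)_{t\in T_S\setminus0}$. Then $|y_t|\le1$, and the entries of $y$ sum to $-y_0$. Consequently,
$$
|T_{S\cup i}|\,\Delta_i\hat v(S)=(1-p_i(S))y_0+(Z^\top y)_i,\qquad |T_{S\cup i}|=1+jp_i(S)+(Z^\top\mathbf 1)_i.
$$
Substituting the second identity into the first and using $|\Delta_i\hat v(S)|\le1$ gives
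$$
\beta j\,|\Delta_i\hat v(S)|\le1+|(Z^\top y)_i|+|(Z^\top\mathbf 1)_i|.
$$
By Cauchy–Schwarz, the average of $|\Delta_i\hat v(S)|$ over $i\notin S$ is at most $\beta^{-1}(1/j+2\|Z\|/\sqrt{jn'})$. This bound does not involve $f$. By (2), its conditional expectation is at most $C(\sqrt{\lambda/n}+|T_S|^{-1/4})$. Jensen's inequality and (1) give the claim.

(b) For any set $A$ and distinct $i,j\notin A$,
$$
p_j(A\cup i)-p_j(A)=\Sigma_{ij}(A)/p_i(A).
$$
Since $\Sigma^2\preceq\lambda\Sigma$, we have $\sum_j\Sigma_{ij}^2\le\lambda$. The logarithm is $1/\beta$-Lipschitz on $[\beta,1]$. So adding one feature to $A$ changes the vector $(\Delta_jh(A))_{j\in N}$ by at most $b+\beta^{-2}\sqrt{\lambda n}$ in $\ell_1$.

It follows that $g=(\Delta_jh(S))_{j\in N}$ satisfies $\|g-w\|_1\le C|S|\sqrt{\lambda n}$. To conclude, use $\big\|g/\|g\|_1-w/W\big\|_1\le2\|g-w\|_1/W$ and $W\ge an$. ∎

### A.4 Proof of Theorem 4.4

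Here $h(S)=\sum_{i\in S}w_i$ and $\ell\ge\beta L\ge1$. By Theorem 3.3(b), it is enough to show that $B(v)$ is within $C\sqrt{sL}/n$ of the stated vector.

Given $M_S$, the variables $\zeta_i=\mathbf 1[M_i]/p_i-1$, $i\notin S$, are orthogonal and have second moments at most $1/\beta$. Also $\Delta_iv(S)=E[f\zeta_i\mid M_S]$, which vanishes unless $f$ references $i$. Bessel's inequality and Cauchy–Schwarz give
$$
\sum_i|\Delta_iv(S)|\le\sqrt{s/\beta}.\tag{3}
$$

Generate $\pi$ from independent uniform arrival times in $[0,1]$, and let $A$ be the set that has arrived by time $\alpha$. Then $A=S_\kappa$, where $\kappa\sim\mathrm{Bin}(n,\alpha)$ is independent of $\pi$ and $\Lambda$. We have $Ev(A)=V(\alpha\mathbf 1)$. Conditioning on the arrival time of $i$ shows that $\int_0^\alpha\partial_iV(t\mathbf 1)\,dt$ is the expectation of its marginal contribution times $\mathbf 1[i\in A]$. The variable $h(A)$ has mean $L$ and variance at most $bL$.

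**The revealed features.** Let $J$ be the sum of $|v(S_{k+1})-v(S_k)|$ over $\min(\kappa,|S^*|)\le k<\max(\kappa,|S^*|)$. Every such $k$ is **critical**, meaning that either

- $k\ge\kappa$ and $h(S_k)\le\Lambda$, or
- $k<\kappa$ and $h(S_k)>\Lambda-b$.

Being critical depends only on $(S_k,\kappa,\Lambda)$, and given these the next feature is uniform outside $S_k$. By (3),
$$
EJ\le\sqrt{s/\beta}\ E\sum_{k\text{ critical}}\frac1{n-k}.
$$
The number of critical $k$ is at most $C(1+|h(A)-\Lambda|)$, whose second moment is at most $CL$. In the first case above, $n-k\ge(W-L)/b\ge n/C$. In the second, $n-k\ge n-\kappa+1$, and
$$
E(n-\kappa+1)^{-2}\le2E\frac1{(n-\kappa+1)(n-\kappa+2)}\le\frac2{(1-\alpha)^2n^2}.
$$
Cauchy–Schwarz now gives $EJ\le C\sqrt{sL}/n$. The expected payments in step 2 are within $EJ$ of $\int_0^\alpha\nabla V(t\mathbf 1)\,dt$ in $\ell_1$. Moreover, $|v(S^*)-v(A)|\le J$.

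**The residual.** Put $\tilde\rho_i=w_i\mathbf 1[i\notin A]/(W-L)$. The sets $A$ and $S^*$ are nested, so
$$
\|\rho(S^*)-\tilde\rho\|_1\le\frac{|h(S^*)-L|+|h(S^*)-h(A)|}{W-L}.
$$
This has expectation at most $C\sqrt L/n$, because $|h(S^*)-L|\le2R+b$. Up to a total error of $C\sqrt{sL}/n$, the expected payment to $i$ in step 3 is therefore
$$
E\big[(f(x)-v(A))\tilde\rho_i\big]=\frac{w_i}W\Big(f(x)-V(\alpha\mathbf 1)+\alpha\,\partial_iV(\alpha\mathbf 1)\Big).
$$
Finally, $\partial_iV(\alpha\mathbf 1)=E\Delta_iv(A)/(1-\alpha)$ and $w_i/W\le C/n$. By (3), the derivative terms contribute at most $C\sqrt s/n$ in total. ∎

### A.5 Proof of Theorem 4.7

Put $d_t=|J_t|$. Differentiating $\nu$ and substituting $z=1-e^{-u}$ on the diagonal gives $\psi=\sum_{t=1}^mc_t\mathbf 1_{J_t}$, where, for $d_t>0$,
$$
c_t=\int_0^\infty\Big(\nu\big((1-e^{-u})\mathbf 1\big)-f(x^t)\Big)\frac{e^{-ud_t}}{1+\sum_{t'=1}^me^{-ud_{t'}}}\,du.
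$$
By Hoeffding's inequality, with probability at least $1-2/m$ we have $|d_t-Q|\le\sqrt{nL}$ for all $t$. Work on this event, with $n$ large, and recall that $Q\ge\beta n$.

For $u\le2L/Q$, the fraction in the integral is at most $m^{-1}\exp(4L\sqrt{nL}/Q)\le2/m$, since $L^3=o(n)$. For larger $u$, it is at most $e^{-uQ/2}$. Hence $|c_t|\le(4L+2)/(Qm)$ for every model.

Let $Z$ be the matrix of Section A.3 for $S=\emptyset$. Its row $t$ is $q-\mathbf 1_{J_t}$, so $\psi=(\sum_tc_t)\,q-Z^\top c$. The entries of $\psi$ sum to $\nu(\mathbf 1)-\nu(\mathbf 0)=f(x)-\bar f$. It follows that
$$
\Big\|\psi-(f(x)-\bar f)\frac qQ\Big\|_1\le2\|Z^\top c\|_1\le2\sqrt n\,\|Z\|\,\|c\|_2\le CL\frac{\|Z\|}{\sqrt{mn}}.
$$
The right side does not involve $f$. By (2), its expectation is at most $CL(n^{-1/2}+m^{-1/4})$, which tends to zero. ∎

### A.6 Proof of Theorem 4.9

Fix the explicand $x$. Draw features uniformly with replacement, and let $A_k$ be the set seen in the first $k$ draws. First appearances occur in a uniform order, so
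$$
\widehat{ces}_i=\frac1n\sum_{k\ge0}E\,\Delta_i\hat v(A_k).
$$
Put $\hat p_i(S)=|T_{S\cup i}|/|T_S|$ and $\zeta_i(S,t)=\mathbf 1[x^t_i=x_i]/\hat p_i(S)-1$. Over $t\in T_S$, the function $\zeta_i$ has mean $0$ and mean square $1/\hat p_i(S)-1$. The increment $\Delta_i\hat v(S)$ is the mean of $F\zeta_i$, where $F(S,t)=f(x^t)-\frac12$. It vanishes if $|T_S|=1$.

Let $\mu_x$ give mass $\sum_kP(A_k=S)/|T_S|$ to each pair $(S,t)$ with $t\in T_S$ and $|T_S|>1$. Each other row survives $k$ draws with probability at most $e^{-\delta k}$. So the total mass is
$$
\sum_{k\ge0}P(|T_{A_k}|>1)\le\sum_{k\ge0}\min(1,me^{-\delta k})\le\frac{2+L}\delta=:\tau.
$$
Define $\mathcal K_x:L^2(\mu_x)\to\mathbb R^n$ by $(\mathcal K_xG)_i=\frac1n\int G\zeta_i\,d\mu_x$. This operator does not depend on the model. We have $\widehat{ces}=\mathcal K_xF$ and $\|F\|_{L^2(\mu_x)}\le\sqrt\tau/2$. Its Hilbert–Schmidt norm is given by
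$$
\|\mathcal K_x\|_{HS}^2=\frac1{n^2}\sum_i\sum_{k\ge0}E\Big[\mathbf 1[|T_{A_k}|>1]\Big(\frac1{\hat p_i(A_k)}-1\Big)\Big].
$$

Now let $x$ vary. A fixed set $S$ partitions the table into cohorts. Within one cohort, the average of $1/\hat p_i(S)$ over explicands equals the number of values that feature $i$ takes there, which is at most $r$. So the average of $\|\mathcal K_x\|_{HS}^2$ over $x$ is at most $(r-1)\tau/n$.

Let $\mathcal U_x$ be spanned by the top $d$ left singular vectors of $\mathcal K_x$, or by all of them if there are fewer. The remaining singular values are at most $\|\mathcal K_x\|_{HS}/\sqrt d$. For every model, the $\ell_1$ distance from $\widehat{ces}$ to $\mathcal U_x$ is therefore at most $\frac12\sqrt{n\tau/d}\,\|\mathcal K_x\|_{HS}$. Averaging over $x$ with Cauchy–Schwarz gives $\frac\tau2\sqrt{(r-1)/d}$. ∎
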